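# A Short Proof of the Lipschitz Classification of Set Aggregation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for sets usually pool their inputs with the sum, mean or max operator. Nikolentzos and Skianis showed that, on multisets of arbitrary size, each of these operators is Lipschitz continuous for exactly one of three distances: the matching distance, the earth mover's distance and the Hausdorff distance, respectively. Their proof treats the nine combinations separately. We give an elementary proof of about one page, based on a single observation. On multisets made of copies of two fixed points, each distance *equals* the change in its own aggregation function. All six negative statements can then be read from a table with three rows. We also show that the constants are attained. When cardinalities are bounded by a finite $M$, three clauses of the published statement need correction, and we determine the exact constants in those cases.

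## 1 Introduction

The Lipschitz constant of a neural network limits how far a perturbation of the input can move the output, and is therefore a standard measure of robustness. For vector inputs, perturbations are measured by a norm. Point clouds and documents are more naturally represented as multisets of vectors, for which several inequivalent distances are in use.

Networks for such data transform each element and then apply a permutation invariant aggregation function (Zaheer et al., 2017; Qi et al., 2017). Their stability depends on how this function interacts with the chosen distance. The main theorem of Nikolentzos & Skianis (2026, Theorem 3.1) pairs the sum with the matching distance, the mean with the earth mover's distance (EMD), and the max with the Hausdorff distance. The Lipschitz constants are $1$, $1$ and $\sqrt d$, and the other six combinations are not Lipschitz continuous. The proof consists of nine arguments, six of which construct a counterexample tuned to a hypothetical constant. Individual cases, or close variants, also appear in other work, notably Bueno & Hylton (2021) and Levin et al. (2025); see Appendix A.

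In this paper, we derive the negative statements from the equality case of the positive ones. The three upper bounds are simultaneously tight on one family of multisets, where the distances reduce to differences of a *count*, a *proportion* and an *indicator*. It only remains to notice that none of these three quantities controls another. The complete proof is Appendix B.1, and it uses no outside result.

The published theorem is stated for multisets with at most $M$ elements, although two of its counterexamples have unbounded size. It is correct as written when there is no bound on the size. For every finite $M$, our proof gives all of its clauses that are true, and a separate proposition corrects the others. Table 1 collects the results.

**Table 1:** Exact Lipschitz constants on multisets of at most $M$ vectors in $\mathbb R^d$, for $2\le M\le\infty$. The value $\infty$ means that the function is not Lipschitz continuous. †: the value is $1$ when $M=2$.

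| | SUM | MEAN | MAX |
|---|:-:|:-:|:-:|
| Matching distance | $1$ | $\infty$ | $\infty$ |
| EMD | $\infty$ | $1$ | $M$ |
| Hausdorff distance | $\infty$ | $\infty^\dagger$ | $\sqrt{\min(d,2M-2)}$ |

## 2 Preliminaries

### 2.1 Notation

Multisets are finite and nonempty, and are written $\{\!\{\cdot\}\!\}$. Let $\mathcal S_{\le M}(\mathbb R^d)$ and $\mathcal S_M(\mathbb R^d)$ be the collections of multisets of at most $M$ and exactly $M$ vectors in $\mathbb R^d$. In the first we allow $M=\infty$, which imposes no bound.

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis, $\mathbf 1$ for the all-ones vector, and $[\mathbf v]_k$ for the $k$-th coordinate of $\mathbf v$. Inequalities and absolute values of vectors are taken coordinatewise.

### 2.2 Lipschitz Continuous Functions

**Definition 2.1.** For a vector-valued function $f$ and a distance function $D$ on a given domain, the *Lipschitz constant* $L(f,D)$ is the least $L\ge0$ such that
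$$\|f(X)-f(Y)\|\le L\,D(X,Y)$$
for all $X,Y$ in the domain. If there is no such $L$, then $f$ is not Lipschitz continuous and we write $L(f,D)=\infty$.

### 2.3 Aggregation Functions

The three operators are
$$f_{\rm sum}(X)=\sum_{\mathbf v\in X}\mathbf v,\qquad f_{\rm mean}(X)=\frac1{|X|}\sum_{\mathbf v\in X}\mathbf v,\qquad [f_{\max}(X)]_k=\max_{\mathbf v\in X}\,[\mathbf v]_k .$$
When $X$ and $Y$ are understood, we abbreviate $\Delta_g=f_g(X)-f_g(Y)$.

### 2.4 Distance Functions for Unordered Multisets

Let $X=\{\!\{\mathbf v_1,\dots,\mathbf v_m\}\!\}$ and $Y=\{\!\{\mathbf u_1,\dots,\mathbf u_n\}\!\}$.

**Earth Mover's Distance.** A *plan* is a nonnegative $m\times n$ matrix $\mathbf F$ with row sums $1/m$ and column sums $1/n$. Minimizing over plans gives
$$d_{\rm EMD}(X,Y)=\min_{\mathbf F}\sum_{i,j}F_{ij}\|\mathbf v_i-\mathbf u_j\|.$$

**Hausdorff Distance.** The distance $d_H(X,Y)$ is the least $r$ such that every element of either multiset is within distance $r$ of an element of the other.

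**Matching Distance.** Pad the smaller multiset with zero vectors until both have $N=\max(m,n)$ elements. Minimizing over permutations of $[N]$ gives
$$d_{\rm match}(X,Y)=\min_\pi\sum_{i=1}^N\|\mathbf v_{\pi(i)}-\mathbf u_i\|.$$
This is the distance $d_M$ of Nikolentzos & Skianis (2026), since charging an unassigned element its norm is the same as matching it to $\mathbf 0$.

## 3 Lipschitz Continuity of Set Aggregation Functions and Neural Networks

### 3.1 Lipschitz Continuity of Aggregation Functions

We state the classification so that bounded and unbounded cardinalities are covered together.

**Theorem 3.1** (Proof in Appendix B.1). *Let $d\ge1$ and $2\le M\le\infty$. The following hold on $\mathcal S_{\le M}(\mathbb R^d)$.*

1. *$L(f_{\rm mean},d_{\rm EMD})=1$ and $L(f_{\rm mean},d_{\rm match})=\infty$. If $M\ge3$, then $L(f_{\rm mean},d_H)=\infty$.*
2. *$L(f_{\rm sum},d_{\rm match})=1$ and $L(f_{\rm sum},d_{\rm EMD})=L(f_{\rm sum},d_H)=\infty$.*
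3. *$L(f_{\max},d_H)\le\sqrt d$, with equality if $d\le2M-2$. Moreover, $L(f_{\max},d_{\rm match})=\infty$ and $L(f_{\max},d_{\rm EMD})\ge M$.*

For $M=\infty$ the side conditions hold automatically, and the last inequality says that the max is not Lipschitz continuous for EMD. This is the full classification of Nikolentzos and Skianis.

For finite $M$, Theorem 3.1 differs from the published statement in three places. The next result shows that all three differences are necessary. It is not used in the proof of the theorem.

**Proposition 3.2** (Proof in Appendix B.2). *Let $2\le M<\infty$. The following hold on $\mathcal S_{\le M}(\mathbb R^d)$.*

1. *$L(f_{\max},d_{\rm EMD})=M$.*
2. *$L(f_{\max},d_H)=\sqrt{\min(d,2M-2)}$.*
3. *If $M=2$, then $L(f_{\rm mean},d_H)=1$.*

Our examples contain repeated elements and zero vectors, but the conclusions do not depend on allowing them. For fixed cardinalities, the three aggregation functions and the three distances are continuous in the elements. A Lipschitz inequality for sets of distinct nonzero vectors therefore extends to all multisets by taking limits. Hence Table 1 is unchanged on that smaller domain.

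The same examples give the constants for equal cardinalities (Nikolentzos & Skianis, 2026, Lemma 3.2). The original argument uses the Birkhoff–von Neumann theorem, which is not needed here.

**Corollary 3.3** (Proof in Appendix B.3). *Let $2\le M<\infty$. On $\mathcal S_M(\mathbb R^d)$,*
$$L(f_{\rm mean},d_{\rm match})=\tfrac1M,\qquad L(f_{\rm sum},d_{\rm EMD})=L(f_{\max},d_{\rm EMD})=M,\qquad L(f_{\max},d_{\rm match})=1.$$
*If $M\ge3$, then $L(f_{\rm sum},d_H)=L(f_{\rm mean},d_H)=\infty$.*

### 3.2 Lipschitz Constants of Neural Networks for Sets

For completeness, we also recover the bounds for networks (Nikolentzos & Skianis, 2026, Theorem 3.4). Let $\phi\colon\mathbb R^d\to\mathbb R^{d'}$ and $\psi\colon\mathbb R^{d'}\to\mathbb R^{d''}$ be Lipschitz maps, and let $K$ be the product of their Lipschitz constants. Define
$$\mathrm{NN}_g(X)=\psi\big(f_g(\{\!\{\phi(\mathbf v):\mathbf v\in X\}\!\})\big).$$

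**Corollary 3.4** (Proof in Appendix B.4). *On $\mathcal S_{\le M}(\mathbb R^d)$ with $2\le M\le\infty$, we have $L(\mathrm{NN}_{\rm mean},d_{\rm EMD})\le K$ and $L(\mathrm{NN}_{\max},d_H)\le\sqrt{d'}\,K$. The constant $L(\mathrm{NN}_{\rm sum},d_{\rm match})$ is at most $K$ if $\phi(\mathbf 0)=\mathbf 0$, and can be infinite otherwise.*

## 4 Conclusion and Discussion

The separation between the three aggregation functions is already visible on two points. There, the sum and the matching distance record a count, the mean and EMD record a proportion, and the max and the Hausdorff distance record whether a point is present. This also explains the effect of bounding the size. A point that is present makes up at least a fraction $1/M$ of the multiset, so EMD controls the max at the cost of a factor $M$.

## Appendix A: Related Work

The classification is due to Nikolentzos & Skianis (2026). Its three upper bounds are standard, and for the sum and the mean we use the same application of the triangle inequality as they do. The bound for the mean is the centroid bound of Rubner et al. (2000). Hausdorff stability of the coordinatewise maximum is also proved by Wittig et al. (2026). Padding multisets before matching them is used by Chuang & Jegelka (2022) and Davidson & Dym (2025).

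The ideas behind our test pairs also have precedents. Xu et al. (2019) explain, using small multisets with repeated features, that the mean sees only proportions and the max sees only the underlying set. Bueno & Hylton (2021) associate max pooling with the Hausdorff metric and mean pooling with the Wasserstein metric. They show that PointNet cannot uniformly approximate the center of mass once sets have three points. Levin et al. (2025) treat invariance under zero-padding or duplication as a prerequisite for continuity across input sizes. They prove Lipschitz bounds for set networks on the resulting limit spaces, and show that max pooling is not continuous across sizes for normalized $\ell_p$ norms with finite $p$.

Our contribution is to obtain all six negative statements, and the sharpness of both unit constants, from one simultaneous equality case. To our knowledge, the exact constants for the max in Proposition 3.2 have not been recorded before.

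## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

#### B.1.1 Each aggregation function is controlled by its own distance

We claim that
$$\|\Delta_{\rm sum}\|\le d_{\rm match}(X,Y),\qquad \|\Delta_{\rm mean}\|\le d_{\rm EMD}(X,Y),\qquad \|\Delta_{\max}\|_\infty\le d_H(X,Y).\tag{1}$$
The first two follow from the triangle inequality, because for every matching $\pi$ of the padded multisets and every plan $\mathbf F$,
$$\Delta_{\rm sum}=\sum_i(\mathbf v_{\pi(i)}-\mathbf u_i),\qquad \Delta_{\rm mean}=\sum_{i,j}F_{ij}(\mathbf v_i-\mathbf u_j).$$
For the third, each $\mathbf v\in X$ is within $r=d_H(X,Y)$ of an element of $Y$, so $\mathbf v\le f_{\max}(Y)+r\mathbf 1$. Thus $\Delta_{\max}\le r\mathbf 1$, and by symmetry $-\Delta_{\max}\le r\mathbf 1$.

Since $\|\cdot\|\le\sqrt d\,\|\cdot\|_\infty$, this gives the upper bounds $1$, $1$ and $\sqrt d$.

#### B.1.2 Equality on two points separates the three functions

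Let $\mathbf a=-\mathbf e_1$, and let $X_{p,q}$ consist of $p\ge1$ copies of $\mathbf a$ and $q\ge0$ copies of $\mathbf 0$. Its sum is $p\,\mathbf a$ and its mean is $\frac p{p+q}\mathbf a$. Its max is $\mathbf a$ if $q=0$, and $\mathbf 0$ otherwise.

For any two such multisets, *all three inequalities in (1) are equalities*. Indeed, matching equal elements as far as possible after padding costs the difference of the counts $p$. Leaving common mass in place and moving the rest costs the difference of the proportions $p/(p+q)$. The Hausdorff distance is $1$ if exactly one of the multisets contains $\mathbf 0$, and is $0$ otherwise.

Each entry below is therefore both a distance between inputs and a distance between outputs. Here $t$ is any integer with $2\le t\le M$.

| Pair | $d_{\rm match}=\lVert\Delta_{\rm sum}\rVert$ | $d_{\rm EMD}=\lVert\Delta_{\rm mean}\rVert$ | $d_H=\lVert\Delta_{\max}\rVert$ |
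|---|:-:|:-:|:-:|
| $X_{1,0},\ X_{2,0}$ | $1$ | $0$ | $0$ |
| $X_{1,1},\ X_{1,2}$ (if $M\ge3$) | $0$ | $1/6$ | $0$ |
| $X_{t-1,0},\ X_{t-1,1}$ | $0$ | $1/t$ | $1$ |

A Lipschitz constant $L$ requires the function's column to be at most $L$ times the distance's column. The first row thus proves part 2, and the last two rows prove part 1. The last row also gives $L(f_{\max},d_{\rm match})=\infty$ and $L(f_{\max},d_{\rm EMD})\ge t$ for every admissible $t$, so $L(f_{\max},d_{\rm EMD})\ge M$.

#### B.1.3 The constant of the MAX function is attained

If $d\le M$, take $\{\!\{\mathbf 0\}\!\}$ and $\{\!\{\mathbf e_1,\dots,\mathbf e_d\}\!\}$. Then $d_H=1$ and $\|\Delta_{\max}\|=\sqrt d$. This completes the proof for $M=\infty$.

If $d>M$, put $s=\min(d,2M-2)$ and split $[s]$ into nonempty sets $I,J$ of size at most $M-1$. Let $\mathbf b=\sum_{i\in I}\mathbf e_i$ and $\mathbf c=\sum_{j\in J}\mathbf e_j$, and take
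$$X=\{\!\{\mathbf b\}\!\}\cup\{\!\{\mathbf c+\mathbf e_j:j\in J\}\!\},\qquad Y=\{\!\{\mathbf c\}\!\}\cup\{\!\{\mathbf b+\mathbf e_i:i\in I\}\!\}.$$
Then $d_H(X,Y)\le1$, and the maxima are $\mathbf b+2\mathbf c$ and $2\mathbf b+\mathbf c$. Hence $L(f_{\max},d_H)\ge\|\mathbf c-\mathbf b\|=\sqrt s$, which is $\sqrt d$ when $d\le2M-2$. ∎

### B.2 Proof of Proposition 3.2

The lower bounds in parts 1 and 2 were shown in B.1, and two distinct singletons give the lower bound in part 3. We prove the upper bounds.

Fix a coordinate $k$. An element of $X$ or $Y$ with the largest $k$-th coordinate overall differs, in that coordinate, by at least $|[\Delta_{\max}]_k|$ from *every* element of the other multiset. Choose one such element and call it the *leader* of coordinate $k$.

#### B.2.1 The MAX function is $M$-Lipschitz with respect to EMD

Let $\mathbf F$ be an optimal plan, and define the vector $\mathbf w=\sum_{i,j}F_{ij}|\mathbf v_i-\mathbf u_j|$. The row or column of each leader has mass at least $1/M$, so $\mathbf w\ge|\Delta_{\max}|/M$. By the triangle inequality,
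$$\|\Delta_{\max}\|\le M\|\mathbf w\|\le M\,d_{\rm EMD}(X,Y).$$

#### B.2.2 At most $2M-2$ pairs suffice for the Hausdorff distance

Let $r=d_H(X,Y)$. Form a bipartite graph on the $m+n$ elements, counted with multiplicity, by joining $\mathbf v_i$ to $\mathbf u_j$ when $\|\mathbf v_i-\mathbf u_j\|\le r$. No vertex is isolated.

Some set $E$ of at most $2M-2$ edges covers all vertices. If the graph has two disjoint edges, take them together with one edge at each of the other $m+n-4$ vertices. Otherwise all edges share a vertex, since the graph has no triangle. There are then at most $M\le2M-2$ edges, and we take them all.

Every leader lies on an edge of $E$, so
$$\|\Delta_{\max}\|^2\le\sum_{k=1}^d\sum_{(i,j)\in E}[\mathbf v_i-\mathbf u_j]_k^2\le(2M-2)\,r^2.$$
Together with (1), this proves part 2.

If $M=2$, list the edges of $E$ as $(\mathbf x_1,\mathbf y_1)$ and $(\mathbf x_2,\mathbf y_2)$, repeating the edge if there is only one. Since $E$ covers all vertices, the two means are $(\mathbf x_1+\mathbf x_2)/2$ and $(\mathbf y_1+\mathbf y_2)/2$, also when a multiset is a singleton. They are within distance $r$, which proves part 3. ∎

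### B.3 Proof of Corollary 3.3

On $\mathcal S_M(\mathbb R^d)$ we have $f_{\rm sum}=Mf_{\rm mean}$. We also have $M\,d_{\rm EMD}\le d_{\rm match}$, because a matching with weights $1/M$ is a plan. The four upper bounds now follow from (1) and Proposition 3.2(1).

In the table of B.1.2, the pair $X_{M,0},X_{M-1,1}$ has the row $(1,1/M,1)$, so it attains all four bounds. For $M\ge3$, the pair $X_{1,M-1},X_{2,M-2}$ has the row $(1,1/M,0)$, which gives the last statement. ∎

### B.4 Proof of Corollary 3.4

Applying $\phi$ multiplies distances between elements by at most its Lipschitz constant. The same is therefore true of $d_{\rm EMD}$ and $d_H$. It is also true of $d_{\rm match}$ when $\phi(\mathbf 0)=\mathbf 0$, since $\phi$ then commutes with padding. The bounds follow by using (1) in $\mathbb R^{d'}$ and then applying $\psi$.

Finally, let $\phi(\mathbf v)=\mathbf v+\mathbf e_1$ and let $\psi$ be the identity. The multisets $X_{1,0}$ and $X_{1,1}$ are at matching distance $0$, but $\mathrm{NN}_{\rm sum}$ maps them to $\mathbf 0$ and $\mathbf e_1$. ∎
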